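# Convex Optimization with Sparse Updates: A Cube-Root Law for Limited Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsified SGD with memory sends $k$ of $d$ coordinates per step and keeps the leading term of the SGD rate. So does a method that uses the same bandwidth to send a dense vector every $d/k$ steps. We show that, with many workers, sparse communication is polynomially better, and we determine by how much.

Our method sends $k$ coordinates per link and per step in each direction. Its communication costs $\tilde O(\frac dk\epsilon^{-1/3})$ steps on smooth convex problems and $\tilde O(\frac dk\epsilon^{-2/3})$ steps on Lipschitz convex problems. Intermittent dense methods, including local SGD and accelerated mini-batch SGD, need $\frac dk\epsilon^{-1/2}$ and $\frac dk\epsilon^{-2}$ steps when gradients are sufficiently noisy. In high dimension and with such gradients, we prove that the exponents $1/3$ and $2/3$ are optimal among all algorithms and all encodings. The method allows arbitrary differences between the workers' data, and the number of workers it needs does not depend on $d$.

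**Keywords:** convex optimization, sparsification, memory, parallel SGD, lower bounds.

## Introduction

When a model is trained on many machines, moving a vector across a link can take much longer than computing a gradient. Cordonnier (2018) and Stich et al. (2018) proved that a worker can transmit a few coordinates and store the rest without changing the asymptotic rate of SGD. One motivation was that small messages let workers exchange progress frequently instead of accumulating large batches.

Their analysis leaves open whether frequent exchange gains anything. Later lower bounds suggest that it does not, since for worst-case compressors the extra iterations cancel the saving. With $R$ dense exchanges, the optimal communication term for noisy smooth problems is of order $R^{-2}$ (Woodworth et al., 2021).

We show that the same volume, spread over sparse messages, achieves $R^{-3}$ up to logarithms, and that this is the limit. The table gives the steps attributable to bandwidth, without logarithms and in the regimes specified by the theorems.

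| Communication | Smooth | Lipschitz |
|---|---|---|
| Dense, every $d/k$ steps | $\frac dk\epsilon^{-1/2}$ | $\frac dk\epsilon^{-2}$ |
| Sparse, one shared iterate (Theorem 8) | $\ge\frac dk\epsilon^{-1/2}$ | $\ge\frac dk\epsilon^{-1}$ |
| Sparse, one copy per worker (Theorems 2 and 7) | $\frac dk\epsilon^{-1/3}$ | $\frac dk\epsilon^{-2/3}$ |

The method has two ingredients. First, the server keeps a separate, randomly initialized memory for each worker. The resulting errors amount to a fixed smoothing of the objective, so they do not accumulate under acceleration. Second, we arrange acceleration so that its queries consist of a few jumps joined by very short paths. Short paths can be followed with few coordinate updates.

Section 1 defines the model and Section 2 discusses earlier work. Section 3 presents and analyzes the method. Section 4 proves the lower bounds. Standard probabilistic facts are collected in Appendix A.

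## 1 Optimization with limited bandwidth

### 1.1 Background

A server and $W$ workers minimize
$$f(x)=\frac1W\sum_{w=1}^W f_w(x),$$
where each $f_w:\mathbb R^d\to\mathbb R$ is convex. We assume that $f$ has a minimizer $x^\star$ in $\mathcal X=\{x:\|x\|\le D\}$, with value $f^\star$.

Worker $w$ has an oracle whose answer at $x$ has mean $\nabla f_w(x)$ and variance at most $\sigma^2$. Each call uses fresh randomness. At a nondifferentiable point, $\nabla f_w$ denotes a fixed measurable choice of subgradient.

### 1.2 Notations and definitions

We treat two classes together, using the following quantities for a target accuracy $\epsilon$.

| Assumption on each $f_w$ | $K$ | $N$ |
|---|---|---|
| $L$-smooth | $LD^2/\epsilon$ | $\sqrt K$ |
| $G$-Lipschitz | $G^2D^2/\epsilon^2$ | $K$ |

Thus $N$ is the usual iteration complexity with exact gradients. We write $S=\sigma^2D^2/\epsilon^2$ for the usual sample complexity. The letters $c$ and $C$ denote small and large absolute constants.

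**Definition 1 (algorithm).** In one *step*, the server sends a message to each worker. Each worker then makes at most one oracle call and replies. Messages to different workers may differ. Computation, storage and shared randomness are free. An algorithm *solves* the problem in $T$ steps if, on every instance, the server's output satisfies $f(\hat x)-f^\star\le\epsilon$ with probability at least $3/4$.

**Definition 2 ($k$-sparse).** For $1\le k\le d$, an algorithm is *$k$-sparse* if each worker queries only its own copy of the parameters, each server message changes at most $k$ coordinates of that copy, and each reply contains at most $k$ real coordinates. We also allow $O(1)$ control bits per message.

## 2 Motivation and related work

### 2.1 Parallel and local SGD

Suppose that workers with identical data communicate only $R$ times in $T$ steps, using messages of any size. Woodworth et al. (2021) determined the optimal error for smooth functions, up to logarithms:
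$$\frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt{WT}}+\min\Big\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt T}\Big\}.\tag{2.1}$$
The minimum chooses between accelerated mini-batching and a single machine. Dense exchanges at the bandwidth of a $k$-sparse method give $R=kT/d$. For heterogeneous data, Arjevani and Shamir (2015) proved that $\Omega(\sqrt K)$ exchanges are needed in both classes, under a structural assumption on the algorithm.

### 2.2 Addressing the communication bottleneck

Worst-case unbiased compression saves no communication, although independent compressors do reduce the uplink cost (He et al., 2023). For Lipschitz functions, Islamov et al. (2025) obtain $\frac dkK$ steps and prove this optimal for zero-respecting methods with worst-case contractive compressors. When both directions count equally, the best published bound we know for condition number $\kappa$ is $\tilde O(d\sqrt\kappa)$ coordinates (see Condat et al., 2026).

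Philippenko and Dieuleveut (2021) sent differently compressed models to different workers and related this to randomized smoothing. In nonconvex optimization, such schemes help under additional structural assumptions (Gruntkowska et al., 2024; Begunov and Tyurin, 2026). Without them, Tyurin (2025) showed that adding workers cannot substantially reduce the downlink cost of random sparsifiers.

### 2.3 Tracking the iterate: a naive approach

In both classes, a random perturbation of norm $r\approx D/\sqrt K$ changes the expected objective by $O(\epsilon)$. We can therefore round the iterate to a randomly shifted lattice of spacing $r/\sqrt d$. Following a path of length $\ell$ then takes about $d\ell/r$ coordinate updates. The minimizer may be at distance $D$, so this approach stops at $d\sqrt K$.

A jump of any length, however, costs only $d$ updates. We will use $J$ jumps joined by paths of total length about $D/\sqrt J$. The cost is
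$$d\big(J+\sqrt{K/J}\big),$$
which is smallest at $J\approx K^{1/3}$.

The tools have earlier sources. Threshold sparsification with memory is due to Strom (2015), and lazy rounding to a random lattice to Kalai and Vempala (2005). We use randomized smoothing (Duchi et al., 2012), inexact oracles (Devolder et al., 2014) and compressed gradient differences (Mishchenko et al., 2019). Our nested loop is a form of accelerated proximal iteration (Güler, 1992) and accelerated sliding (Lan and Ouyang, 2022). The count $(D/r)^{2/3}$ appears in ball acceleration (Carmon et al., 2020), which Carmon et al. (2023) combined with smoothing to reduce parallel depth.

## 3 Sparsified SGD with random memories

### 3.1 The sparsification operator and its properties

Fix $\epsilon$ with $K\ge1$. For a large absolute constant $C_1$, set
$$J=\lceil8K^{1/3}\rceil,\qquad n=\lceil C_1N/J\rceil,\qquad\theta=8/J,\qquad r=DJ^{-3/2},\qquad h=r/\sqrt d.$$
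Then $n\ge2$ and $C_1N\le nJ\le2C_1N$. Throughout Section 3 we assume $W\ge3$ and
$$W/\ln W\ge CN^2,\tag{3.1}$$
where $C$ is chosen after $C_1$. Write $\rho=\sqrt{\ln W/W}$, so that $N\rho\le C^{-1/2}$.

**Definition 3 (shifted rounding).** Let $[q]$ be a nearest point to $q$ in the fine grid $\frac hW\mathbb Z^d$. Draw independent shifts $\omega_w$ uniformly from $[0,h)^d$. Let $Q_w(q)$ be the nearest point to $[q]$ in $\omega_w+h\mathbb Z^d$.

Worker $w$ will hold $Q_w(q)$ when the server wants a gradient at $q$. The unsent part $[q]-Q_w(q)$ is the memory, and a coordinate is transmitted when its memory would leave $[-h/2,h/2]$. We have $\|[q]-q\|\le r/(2W)$ and $\|Q_w(q)-q\|\le r$.

For fixed $q$, the memory is uniform on $[-h/2,h/2]^d$. With $U$ uniform on this cube, define $F(x)=\mathbb E f(x+U)$. This function inherits convexity and the smoothness or Lipschitz constant of $f$. Since $\|U\|\le r/2$, the difference $F-f$ is at most $Lr^2/8$ or $Gr/2$. Hence
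$$f\le F\le f+\epsilon/8.\tag{3.2}$$

The queries will depend on the shifts, so we need estimates that hold at all points simultaneously. Define
$$\bar g(q)=\frac1W\sum_w\nabla f_w(Q_w(q)),\qquad \operatorname{cap}(q,q')=\frac{2\|[q']-[q]\|_1}{h}+\frac dn+\ln W.$$

**Lemma 1.** With probability at least $1-2W^{-d}$, the following hold for all $q,q'\in\mathcal X$.

1. In the smooth case, $\|\bar g(q)-\nabla F(q)\|\le5Lr\rho$.
2. In the Lipschitz case, $\langle\bar g(q),q'-q\rangle\le F(q')-F(q)+5Gr\rho$.
3. For all but at most $5n\ln W$ workers, $Q_w(q)$ and $Q_w(q')$ differ in at most $\operatorname{cap}(q,q')$ coordinates.

*Proof.* Let $\mathcal N$ be the set of fine grid points of norm at most $2D$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so comparing volumes gives
$$|\mathcal N|\le(13WJ^{3/2})^d\le W^{2d}.$$

Fix $a\in\mathcal N$. The vectors $U_w=Q_w(a)-a$ are independent and uniform on the cube. By Fact 1, any fixed $\Lambda$-Lipschitz functions $\varphi_w$ satisfy
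$$\Big|\frac1W\sum_w\big(\varphi_w(U_w)-\mathbb E\varphi_w(U_w)\big)\Big|\le2\Lambda r\rho\tag{3.3}$$
except with probability $2W^{-12d}$.

For part 1, take $\varphi_w=\langle e,\nabla f_w(a+\cdot)\rangle$, with $e$ in a $1/2$-net of the sphere of size at most $5^d$. A union bound gives $\|\bar g(a)-\nabla F(a)\|\le4Lr\rho$ on $\mathcal N$. Replacing $[q]$ by $q$ adds at most $Lr/(2W)$.

For part 2, take $\varphi_w=f_w(a'+\cdot)-f_w(a+\cdot)$ with $a'\in\mathcal N$, so that $\Lambda=2G$. Convexity gives $\langle\nabla f_w(a+U_w),a'-a\rangle\le\varphi_w(U_w)$. By (3.3) and a union bound,
$$\langle\bar g(a),a'-a\rangle\le F(a')-F(a)+4Gr\rho$$
for all pairs in $\mathcal N$. Passing to $q,q'$ adds at most $2Gr/W$.

For part 3, fix $a,a'\in\mathcal N$. The number of changed coordinates for one worker is a sum of independent Bernoulli variables with mean at most $\|a'-a\|_1/h$. By Fact 2, it exceeds the cap with probability at most $e^{-d/n}/W$. The probability that $m=\lceil5n\ln W\rceil$ workers exceed it is at most
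$$\binom Wm\big(e^{-d/n}/W\big)^m\le W^{-5d}.$$
A union bound over at most $W^{4d}$ pairs finishes the proof. ∎

We call shifts satisfying Lemma 1 *good*.

### 3.2 Algorithm

Algorithm 1 is one stage of the method. It halves a bound $\epsilon$ on the expected error. Set
$$A_i=\frac{i(i+1)}2,\qquad\alpha_i=\frac2{i+1},\qquad\lambda=\frac\epsilon{D^2},\qquad\gamma_i=\lambda\Big(\frac{A_n}4+A_i\Big).$$
Let $p=\lceil d/n\rceil$, or $p=d$ if replies are unrestricted. The operator $\operatorname{rand}_p$ keeps $p$ uniformly chosen coordinates, independently at each use. A *batch gradient* is the average of
$$B=\max\Big\{1,\Big\lceil\frac{C_1dS}{pnJW}\Big\rceil\Big\}$$
oracle answers at the worker's copy.

**Algorithm 1** (input $x_0\in\mathcal X$). Draw the shifts and set $z_0=0$. For each round $j=0,\dots,J-1$:

1. Set $u_0=v_0=z_j$. Send $Q_w((1-\theta)x_j+\theta z_j)$ in full to every worker. Each returns a batch gradient $c_w$ in full.
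2. For $i=1,\dots,n$:
   - Set $y_i=(1-\alpha_i)u_{i-1}+\alpha_iv_{i-1}$ and $q_i=(1-\theta)x_j+\theta y_i$.
   - If $i>1$, move each copy to $Q_w(q_i)$. A worker that would need more than $\operatorname{cap}(q_{i-1},q_i)$ changes becomes *stale*, and its copy stays fixed for the rest of the round.
   - Every worker computes a batch gradient $g_{w,i}$ and sends $\operatorname{rand}_p(g_{w,i}-c_w)$.
   - The server computes
$$g_i=\frac1W\sum_w\Big(c_w+\frac dp\operatorname{rand}_p(g_{w,i}-c_w)\Big),$$
$$v_i=\arg\min_{v\in\mathcal X}\Big\{i\theta\langle g_i,v\rangle+\frac{i\lambda}2\|v-z_j\|^2+\frac{\gamma_{i-1}}2\|v-v_{i-1}\|^2\Big\},$$
$$u_i=(1-\alpha_i)u_{i-1}+\alpha_iv_i.$$
3. Set $x_{j+1}=(1-\theta)x_j+\theta u_n$ and $z_{j+1}=v_n$.

Return $\bar x=\frac1J\sum_{j<J}x_j$.

Long transmissions are split into steps of $k$ coordinates. All of the server's iterates lie in $\mathcal X$, and computing $v_i$ takes one projection onto this ball.

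### 3.3 Main contribution

**Theorem 2.** Let $K\ge1$ and assume (3.1). In both classes, a $k$-sparse algorithm solves the problem in
$$T=O\Big(\Big(N+\frac dkK^{1/3}\Big)\ln W+\frac{N}{K^{1/3}}\cdot\frac SW\Big)\tag{3.4}$$
steps. Each server message has $O(k\log(2dK))$ bits. If only the server's messages are restricted, the bound improves to
$$T=O\Big(\Big(N+\frac dkK^{1/3}\Big)\ln W+\frac SW\Big).\tag{3.5}$$

### 3.4 Analysis

We fix good shifts. Expectations are over the remaining randomness.

#### 3.4.1 Perturbed iterates

Let $\hat g_i$ be the conditional mean of $g_i$ given the past. It is the average of the exact gradients at the workers' copies. Put
$$\xi_i=g_i-\hat g_i,\qquad M=\frac{\gamma_0}{4\theta^2}\ge\frac{\epsilon(nJ)^2}{2048D^2}.$$

**Lemma 3.** There are numbers $\eta,\beta,s\ge0$ such that, for every iteration and every $q\in\mathcal X$,
$$-\eta-\beta\|q-q_i\|\le F(q)-F(q_i)-\langle\hat g_i,q-q_i\rangle\le\frac M2\|q-q_i\|^2+\eta+\beta\|q-q_i\|.\tag{3.6}$$
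Conditionally on the start of the round, $\mathbb E\|\xi_i\|^2\le s^2$. Moreover,
$$\delta:=n\Big(2\eta+\frac{s^2}{2M}\Big)+6\beta\theta D\le\frac\epsilon J.$$

*Proof.* Within a round, the points $Q_w(q_i)$ are at most $2\theta D+2r\le3\theta D$ apart. The gradients of $f_w$ at these points therefore differ by at most $V$, where $V=3L\theta D$ in the smooth case and $V=2G$ in the Lipschitz case. In both cases $V\le24J^2\epsilon/D$.

By Lemma 1, the fraction of stale workers is at most $5n^2\rho^2$. Hence $\|\hat g_i-\bar g(q_i)\|\le5Vn^2\rho^2$.

In the smooth case $M\ge L$, so (3.6) holds with
$$\eta=0,\qquad\beta=5Lr\rho+5Vn^2\rho^2.$$
In the Lipschitz case, take
$$\eta=5Gr\rho+2G^2/M,\qquad\beta=5Vn^2\rho^2.$$
The left inequality follows from Lemma 1. The right one follows from $\|\hat g_i\|\le G$ and $2Gt\le Mt^2/2+2G^2/M$.

Next, $\mathbb E\|g_{w,i}-c_w\|^2\le2V^2+3\sigma^2/B$. The estimator $\frac dp\operatorname{rand}_p(v)$ has variance $(d/p-1)\|v\|^2$, and the workers are conditionally independent. We may therefore take
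$$s^2=\frac d{pW}\Big(2V^2+\frac{3\sigma^2}B\Big).$$

We now use $d/p\le n$, together with $Lr\le N\epsilon/D$ or $Gr\le\epsilon$. Substitution gives
$$\frac{nJ\eta}\epsilon=O\Big(C_1N\rho+\frac1{C_1}\Big),\qquad
\frac{nJs^2}{M\epsilon}=O\Big(\frac{J^3}W+\frac1{C_1}\Big),\qquad
\frac{\beta D}\epsilon=O\big(N\rho+C_1^2N^2\rho^2\big),$$
with implied constants independent of $C_1$ and $C$. Also $J^3=O(N^2)$ and $J\theta=8$. Choosing $C_1$ and then $C$ large enough gives $J\delta\le\epsilon$. ∎

#### 3.4.2 Bounding the error

Fix a round, write $x=x_j$ and $z=z_j$, and define
$$\psi(u)=F((1-\theta)x+\theta u),\qquad\chi(u)=\frac\lambda2\|u-z\|^2,\qquad\Psi=\psi+\chi.$$

**Lemma 4.** Conditionally on the start of the round, for every $u\in\mathcal X$ and $0\le i\le n$,
$$\mathbb E\Big[A_i\big(\Psi(u_i)-\Psi(u)\big)+\frac{\gamma_i}2\|v_i-u\|^2\Big]\le\frac{\gamma_0}2\|z-u\|^2+A_n\delta.\tag{3.7}$$

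*Proof.* Let $\ell_i(v)=\psi(y_i)+\theta\langle\hat g_i,v-y_i\rangle$ and $\Delta_i=v_i-v_{i-1}$. We have $u_i-y_i=\alpha_i\Delta_i$ and $\|u_{i-1}-y_i\|\le2\alpha_iD$. Three applications of (3.6) give
$$\begin{aligned}
\psi(u_i)&\le\ell_i(u_i)+\tfrac12M\theta^2\alpha_i^2\|\Delta_i\|^2+\eta+2\beta\theta\alpha_iD,\\
\ell_i(u_{i-1})&\le\psi(u_{i-1})+\eta+2\beta\theta\alpha_iD,\\
\ell_i(u)&\le\psi(u)+\eta+2\beta\theta D.
\end{aligned}$$
Use $A_iu_i=A_{i-1}u_{i-1}+iv_i$, convexity of $\chi$, and $A_i\alpha_i^2\le2$ to obtain
$$A_i\Psi(u_i)\le A_{i-1}\Psi(u_{i-1})+i\big(\psi(u)+\theta\langle\hat g_i,v_i-u\rangle+\chi(v_i)\big)+\frac{\gamma_0}4\|\Delta_i\|^2+2A_i\eta+6i\beta\theta D.$$

The function minimized by $v_i$ is $\gamma_i$-strongly convex. Thus
$$i\big(\theta\langle g_i,v_i-u\rangle+\chi(v_i)-\chi(u)\big)\le\frac{\gamma_{i-1}}2\big(\|v_{i-1}-u\|^2-\|\Delta_i\|^2\big)-\frac{\gamma_i}2\|v_i-u\|^2.$$
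Combine the last two displays, writing $\hat g_i=g_i-\xi_i$. The term $\langle\xi_i,v_{i-1}-u\rangle$ has mean zero. Since $\gamma_{i-1}\ge\gamma_0$, the terms involving $\Delta_i$ are at most
$$-i\theta\langle\xi_i,\Delta_i\rangle-\frac{\gamma_0}4\|\Delta_i\|^2\le\frac{i^2\theta^2}{\gamma_0}\|\xi_i\|^2\le\frac{A_i}{2M}\|\xi_i\|^2.$$
The left side of (3.7) therefore increases by at most $A_i(2\eta+s^2/(2M))+6i\beta\theta D$ at iteration $i$. These increments sum to at most $A_n\delta$. ∎

#### 3.4.3 Bounding the communication

Let $P$ be the sum over all rounds of $\sum_{i<n}\|q_{i+1}-q_i\|$. This is the length of the path that the copies follow between jumps.

**Lemma 5.** If $\mathbb Ef(x_0)-f^\star\le\epsilon$, then
$$\mathbb Ef(\bar x)-f^\star\le\epsilon/2,\qquad\mathbb EP\le450\,Jr\ln n.$$

*Proof.* Apply (3.7) with $i=n$ and $u=x^\star$, and divide by $A_n$. By convexity of $F$,
$$\mathbb E\Big[F(x_{j+1})+\frac\lambda2\|u_n-z_j\|^2+\frac{5\lambda}8\|z_{j+1}-x^\star\|^2\Big]\le(1-\theta)F(x_j)+\theta F(x^\star)+\frac{5\lambda}8\|z_j-x^\star\|^2+\delta.$$
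Let $a_j$ be the unconditional expectation of $\|u_n-z_j\|^2$ in round $j$. Summing over rounds and using (3.2) gives
$$\theta\sum_{j<J}\big(\mathbb EF(x_j)-f^\star\big)+\frac\lambda2\sum_{j<J}a_j\le\frac98\epsilon+\frac58\epsilon+\epsilon+\epsilon\le4\epsilon.$$
Both sums are nonnegative. Since $\theta J=8$, Jensen's inequality proves the first claim. We also obtain $\sum_ja_j\le8D^2$.

For the second claim, condition on the start of round $j$ and let $u^\circ$ minimize $\Psi$ on $\mathcal X$. Apply (3.7) with $u=u^\circ$. Since $\Psi(v)-\Psi(u^\circ)\ge\frac\lambda2\|v-u^\circ\|^2$ on $\mathcal X$,
$$\mathbb E\|v_i-u^\circ\|^2\le\|z-u^\circ\|^2+\frac{8\delta}\lambda,\qquad
\mathbb E\|u_n-u^\circ\|^2\le\frac14\|z-u^\circ\|^2+\frac{2\delta}\lambda.$$
Insert the second bound into $\|z-u^\circ\|^2\le2\mathbb E\|u_n-z\|^2+2\mathbb E\|u_n-u^\circ\|^2$. This gives
$$\|z-u^\circ\|^2\le4\mathbb E\|u_n-z\|^2+8\delta/\lambda.$$
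Removing the conditioning, we have
$$\mathbb E\|v_i-u^\circ\|^2\le\zeta_j^2:=4a_j+16\delta/\lambda$$
for every $i$. The same bound holds for $u_i$, which is a fixed convex combination of $v_0,\dots,v_i$. Now
$$y_{i+1}-y_i=\alpha_{i+1}(v_i-u_i)+\alpha_i(v_i-v_{i-1}),$$
so $\mathbb E\|q_{i+1}-q_i\|\le4\theta\alpha_i\zeta_j$. Round $j$ therefore contributes at most $8\theta\zeta_j\ln n$ to $\mathbb EP$. Since $\sum_j\zeta_j^2\le48D^2$, Cauchy–Schwarz gives
$$\mathbb EP\le8\theta\sqrt{48J}\,D\ln n\le450\,DJ^{-1/2}\ln n=450\,Jr\ln n.\qquad∎$$

*Proof of Theorem 2.* Consider one stage. The full transmissions take $O(Jd/k)$ steps. Since $W\ge n$,
$$\operatorname{cap}(q,q')\le2d\|q'-q\|/r+3d/n+\ln W.$$
By Lemma 5, moving the copies takes $O(\frac dkJ\ln n+nJ\ln W)$ steps in expectation. The sparse replies take $O(nJ+Jd/k)$ steps. Sampling takes
$$(n+1)JB=O\Big(N+\frac dp\cdot\frac SW\Big)$$
steps. Since $d/p\le n=O(N/K^{1/3})$, the expected duration satisfies (3.4). With unrestricted replies and $p=d$, it satisfies (3.5).

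Start from $x_0=0$ with error bound $LD^2$ or $GD$. Run stages with successively halved bounds until the expected error is at most $\epsilon/10$. The values of $K$ stay below $100$ times the target value, so (3.1) holds in every stage after enlarging $C$. The bounds on the stage durations grow geometrically and sum to the claimed order.

There are $O(\log(2K))$ stages, so all shifts are good with probability at least $19/20$. Stop the algorithm at ten times the bound on its expected duration. By Markov's inequality, an early stop and an error above $\epsilon$ each have probability at most $1/10$. The success probability is at least $3/4$.

Finally, a coordinate of a copy is specified by its index and an integer of size $O(D/h)=O(\sqrt{dK})$. This gives the bit count. ∎

### 3.5 Extension to the strongly convex setting

**Corollary 6.** Suppose that each $f_w$ is $L$-smooth and $f$ is $\mu$-strongly convex. Let $\kappa=L/\mu$, $\epsilon\le\mu D^2$ and $W/\ln W\ge C\kappa$. A $k$-sparse algorithm reaches error $\epsilon$ with probability at least $2/3$ in
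$$\tilde O\Big(\sqrt\kappa+\frac dk\kappa^{1/3}+\kappa^{1/6}\frac{\sigma^2}{\mu W\epsilon}\Big)$$
steps, where $\tilde O$ hides logarithms of $W$ and $\mu D^2/\epsilon$. With unrestricted replies, the factor $\kappa^{1/6}$ disappears.

*Proof.* Apply Theorem 2 with target $\mu D^2/72$, so that $K=72\kappa$. With probability at least $3/4$, the output is within $D/6$ of $x^\star$. Repeat independently and select an output within $D/3$ of more than half of the outputs. It is within $D/2$ of $x^\star$, except with probability exponentially small in the number of repetitions.

Recenter and halve $D$ until $\mu D^2/72\le\epsilon$, using enough repetitions to make the total failure probability at most $1/12$. Then make one final run. The sampling costs form a geometric series. ∎

## 4 Lower bounds

All workers now hold the same function, and their replies are unrestricted.

**Theorem 7.** Consider any algorithm that solves the problem in $T$ steps, in either class, with $\sigma>0$.

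**(a)** Suppose that each worker receives $b\ge1$ bits per step. If $K'=\min\{K,Sb/d\}\ge C$ and $d\ge CK^{4/3}\ln(dW)$, then
$$T\ge c\,\frac db\,(K')^{1/3}.$$

**(b)** Suppose that the server sends messages of any length, but only once every $t_0\le d$ steps. If $N\ge C$, $d\ge CN^4\ln(dW)$ and $S\ge CN^3(t_0-1)$, then $T\ge cNt_0$.

Workers may take local steps and query anywhere. Part (a) also permits $T$ much larger than $d$, so it covers one coordinate per step.

The next theorem concerns the architecture of Mem-SGD, in which all workers evaluate gradients at one iterate. It applies to every compressor, including top-$k$, and to every use of memory.

**Theorem 8.** Suppose that all workers query a common point, determined by shared randomness and by the $b$-bit messages broadcast so far. Suppose that the output lies in the span of the queries. If $K\ge C$ and $d\ge CK$, then in both classes, even with exact gradients, solving the problem requires
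$$T\ge\min\Big\{\frac d2,\ c\,\frac db\sqrt K\Big\}.$$

### 4.1 The hard function

We combine the chain of Nemirovski (1994) with a wall, an idea of Bubeck et al. (2019), and smooth locally as in Guzmán and Nemirovski (2015). Here the wall forces a worker to know the current direction up to constant correlation before it can discover the next one.

Fix an integer $m\ge4$ and a number $a\in[1,m]$. Put $\gamma=\frac12m^{-3/2}$ and $\tau=\frac12m^{-2}$. Let $v_1,\dots,v_m$ be a uniformly random orthonormal family. Let $P_j$ project onto the orthogonal complement of $v_1,\dots,v_j$. Define
$$\mathcal U_j=\{u:\|u\|\le1,\ |\langle u,v_i\rangle|\le\tau\text{ for all }i\le j\},$$
$$\phi_j(x)=\max\Big\{-2a\gamma,\quad\frac am\max_{i\le j}\big(\langle v_i,x\rangle-i\gamma\big),\quad\max_{u\in\mathcal U_j}\langle u,x\rangle-3a\gamma\Big\},$$
$$\Phi_j(x)=\min_y\Big\{\phi_j(y)+\frac2\gamma\|y-x\|^2\Big\}.$$

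We call the second term of $\phi_j$ the *chain* and the third the *wall*. The wall is at least $\|P_jx\|-3a\gamma$. The Moreau envelope $\Phi_j$ is convex, $1$-Lipschitz and $(4/\gamma)$-smooth, and $\phi_j-\gamma/8\le\Phi_j\le\phi_j$. The function $\Phi_m$ attains its minimum $-2a\gamma$ at the unit vector $-m^{-1/2}\sum_iv_i$.

**Lemma 9.** Let $1\le j<m$. Then $\nabla\Phi_m(x)=\nabla\Phi_j(x)$ whenever
$$|\langle v_i,x\rangle|\le\tau\|P_jx\|\quad\text{for all }i>j,\tag{4.1}$$
$$|\langle v_j,x\rangle|\le\frac{\|P_{j-1}x\|}{18a}.\tag{4.2}$$
Moreover, (4.1) with $j=m-1$ implies $\Phi_m(x)-\min\Phi_m\ge\frac34a\gamma$.

*Proof.* Let $y$ attain the minimum defining $\Phi_j(x)$, and put $g=\nabla\Phi_j(x)=\frac4\gamma(x-y)$. Then $g\in\partial\phi_j(y)$ and $\|x-y\|\le\gamma/4$. The function $\phi_j$ is invariant under orthogonal maps fixing $v_1,\dots,v_j$. By uniqueness of $y$, both $P_jy$ and $P_jg$ are multiples of $P_jx$.

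By (4.1), each chain piece with index $i>j$ has value at most
$$\frac am\big(\tau\|P_jy\|-(j+1)\gamma\big)\tag{4.3}$$
at $y$. There are two cases.

- If $\|P_jy\|\ge4a\gamma$, the wall of $\phi_j$ is at least $\|P_jy\|/4$, which exceeds (4.3).
- Otherwise $\|P_jx\|\le\frac{17}4a\gamma$. Condition (4.2) gives $17a|\langle v_j,x\rangle|\le\|P_jx\|$, so $\langle v_j,y\rangle\ge-\gamma/2$. Since $4a\tau\le1/2$, chain piece $j$ is at least (4.3).

As $\mathcal U_m\subseteq\mathcal U_j$, we conclude that $\phi_m(y)\le\phi_j(y)$.

The vector $g$ is a convex combination of slopes of affine pieces of $\phi_j$ active at $y$. By convexity of $\mathcal U_j$, at most one wall slope $u$ is needed. If it has positive weight, then $P_ju$ is a multiple of $P_jg$, and (4.1) gives $u\in\mathcal U_m$. All these pieces therefore belong to $\phi_m$ and are active at $y$. Thus $g\in\partial\phi_m(y)$, which proves the first claim.

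For the second claim, suppose first that $\|P_{m-1}x\|\le1$. The last chain piece is then at least $-\frac am(\tau+m\gamma)\ge-\frac98a\gamma$. Otherwise the unit vector along $P_{m-1}x$ belongs to $\mathcal U_m$, and the wall is at least $1-3a\gamma\ge-a\gamma$. In both cases $\Phi_m(x)\ge-\frac54a\gamma$. ∎

### 4.2 Bounding what a worker can learn

Take $f(x)=\Gamma D\,\Phi_m(x/D)$. This function is $\Gamma$-Lipschitz and $(8\Gamma m^{3/2}/D)$-smooth. The oracle adds independent noise with law $\mathcal N(0,\sigma^2I/d)$.

**Lemma 10.** Divide a run into at most $m-1$ periods of $t_0$ steps. In each period, let the first server message be unrestricted and let the others have $b\ge0$ bits. Suppose that
$$(t_0-1)\Big(b+\frac{d\Gamma^2}{\sigma^2}\Big)\le\frac{10^{-4}d}{a^2},\qquad d\ge Cm^4\ln(mWt_0).\tag{4.4}$$
Then, with probability at least $9/10$, the error is at least $\frac38a\Gamma Dm^{-3/2}$.

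*Proof.* Consider an auxiliary run whose oracle uses $\Phi_j$ in period $j$. Fix the algorithm's random choices. Everything up to the end of period $j$ depends only on $v_1,\dots,v_j$ and the noise. By Fact 3, a given query in that period violates (4.1) with probability at most $2me^{-d/(16m^4)}$. The same holds for the output, with $j=m-1$.

For (4.2), condition on $v_1,\dots,v_{j-1}$ and on the history before period $j$. Then $v_j$ is uniform on a unit sphere in dimension at least $d/2$. A given query of a given worker is a function $X(\mathsf s,Y)$. Here $\mathsf s$ is a string of at most $(t_0-1)b$ bits, and $Y$ consists of that worker's earlier oracle answers in the period.

Let $\mathbb P_0$ be the law under which these answers are pure noise. Under $\mathbb P_0$, the vector $Y$ is independent of $v_j$. Let $E$ be the event that $X(\mathsf s,Y)$ violates (4.2) for some string $\mathsf s$. Fact 3 gives
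$$\mathbb P_0(E)\le2^{(t_0-1)b+1}e^{-d/(1296a^2)}.$$

Now condition also on $v_j$ and on the other workers' noise. In the auxiliary run, each answer in $Y$ is Gaussian with a mean of norm at most $\Gamma$, determined by the earlier answers. Taking successive conditional expectations, the likelihood ratio $Z$ satisfies
$$\mathbb E_0Z^2\le\exp\big((t_0-1)d\Gamma^2/\sigma^2\big).$$
By Cauchy–Schwarz and (4.4),
$$\mathbb P(E)\le\sqrt{\mathbb E_0Z^2\cdot\mathbb P_0(E)}\le2e^{-d/(3000a^2)}.$$

There are at most $mWt_0$ queries. With probability at least $9/10$, all of them satisfy (4.1) and (4.2), and the output satisfies (4.1). On this event, Lemma 9 shows by induction that the auxiliary run equals the true run with the same noise. Its last assertion gives the error bound. ∎

*Proof of Theorem 7.* For (a), take
$$a=1,\qquad m=\lfloor(K'/24)^{1/3}\rfloor,\qquad\Gamma=\frac{3\epsilon m^{3/2}}D,\qquad t_0=1+\Big\lfloor\frac{10^{-4}d}{2b}\Big\rfloor.$$
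Since $24m^3\le K$, the function belongs to the required class. Also $d\Gamma^2/\sigma^2=9m^3d/S\le b$, so (4.4) holds. If $T\le(m-1)t_0$, Lemma 10 gives error at least $9\epsilon/8$ with probability at least $9/10$. Some fixed instance then defeats the algorithm.

For (b), take $a=m=\lfloor N/9\rfloor$, $b=0$ and $\Gamma=3\epsilon\sqrt m/D$. The function is $G$-Lipschitz when $9m\le K$, and $L$-smooth when $24m^2\le K$. The assumption on $S$ gives (4.4), and the same conclusion follows. ∎

### 4.3 A shared iterate

We use the conditional Wishart structure exploited by Braverman et al. (2020), and add a union bound over messages.

*Proof of Theorem 8.* Put $\nu=c_2\sqrt K$ for a small absolute constant $c_2$, and let $d'=d+\lceil d/\nu\rceil$. Let $H=X^\top X$, where $X$ is $d'\times d$ with independent $\mathcal N(0,1/d)$ entries. Let $e_0$ be an independent uniform unit vector, and set
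$$q(x)=x^\top Hx-2\langle e_0,x\rangle.$$
By Fact 4, with probability at least $0.98$,
$$\frac1{16\nu^2}I\preceq H\preceq7I,\qquad-2\nu\le\min q\le-\frac\nu2.$$
The minimizer then has squared norm at most $32\nu^3$.

Use $q$ in the smooth case and the convex, $\sqrt7$-Lipschitz function $\sqrt{q+3\nu}$ in the Lipschitz case. Both gradients are determined by $x$, $e_0$ and $Hx$. A point with $q(x)\ge-\nu/4$ has error at least $\nu/4$ or $0.07\sqrt\nu$, respectively. The corresponding value of $K$ is $O(\nu^2)$ in both cases. After rescaling, it suffices to show that the whole span of the queries satisfies $q\ge-\nu/4$.

Assume $T\le d/2$. Orthonormalize the queries to $u_1,\dots,u_T$, using a fixed rule to add a direction whenever a query is linearly dependent on its predecessors. Eliminate these coordinates successively from $q$.

At step $t$, let $\pi_t$ be the pivot and $c_t$ the rest of its column. Let $e_{t-1}$ be the current linear coefficient and put $\alpha_t=\langle e_{t-1},u_t\rangle$. Completing the square gives
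$$e_t=e_{t-1}-\alpha_tu_t-\frac{\alpha_t}{\pi_t}c_t,\qquad
\min_{\operatorname{span}(u_1,\dots,u_T)}q=-\sum_{t\le T}\frac{\alpha_t^2}{\pi_t}.$$

Earlier oracle answers are determined by $e_0$ and the earlier pivots and columns. By Fact 4 and induction, conditionally on these,
$$d\pi_t\sim\chi^2_{d'-t+1},\qquad c_t\mid\pi_t\sim\mathcal N(0,\pi_tI_{d-t}/d).$$
Hence $\mathbb E\|c_t/\pi_t\|^2=(d-t)/(d'-t-1)\le1$, and $\|e_t\|^2$ is a nonnegative supermartingale. Its maximal inequality and a chi-square tail bound show that, with probability at least $0.98$, all $\|e_t\|^2\le100$ and all $\pi_t\ge1/4$.

It remains to bound $Z=\sum_t\alpha_t^2/\|e_{t-1}\|^2$. Fix the shared randomness and prescribe an entire message string, which makes the directions $u_t$ deterministic. By rotational invariance, the $t$-th summand, given its predecessors, is the squared first coordinate of a uniform unit vector in dimension $d-t+1$. Fact 3 gives $\mathbb Ee^{dZ/8}\le2^{T/2}$.

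A union bound over the $2^{bT}$ strings now shows that the actual run satisfies $Z\le16bT/d+1$, except with probability $e^{-d/8}$. On the intersection of these events, the minimum over the span is at least $-400(16bT/d+1)$. This exceeds $-\nu/4$ when $bT\le cd\sqrt K$. ∎

### 4.4 Discussion

Suppose that $K\ge C$, $d\ge CN^4\ln(dW)$ and $S\ge Kd/k$. Then all three terms in (3.5) are necessary, up to logarithms. Theorem 7(a) gives the bandwidth term. Theorem 7(b) with $t_0=1$ gives $N$. The bound $S/W$ is classical (Nemirovski and Yudin, 1983). Under (3.1), the optimal number of steps with a limited downlink is therefore
$$\tilde\Theta\Big(N+\frac dkK^{1/3}+\frac SW\Big).$$
With both directions limited, (3.4) attains this optimum once $W\ge kSN/(dK^{2/3})$ as well.

For smooth functions and $R=bT/d$ sufficiently large, Theorem 7(a) corresponds to error at least
$$c\min\Big\{\frac{LD^2}{R^3},\frac{\sigma D}{R\sqrt T}\Big\}.$$
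This is the last term of (2.1) divided by $R$. Its first branch, which Theorem 2 attains, applies exactly when mini-batching beats a single machine in (2.1).

The results have three limitations.

- We have not matched the second branch, where local gradients are relatively accurate.
- We do not know whether the factor $N/K^{1/3}$ in (3.4), or the number of workers in (3.1), is necessary.
- We count traffic per link, with links operating in parallel. The server's total traffic grows with $W$.

## Conclusion

Frequent sparse messages can reduce the running time of distributed convex optimization by a polynomial factor at equal bandwidth. With many workers, high dimension and noisy gradients, the optimal bandwidth cost is $\frac dkK^{1/3}$ steps up to logarithms, for both smooth and Lipschitz objectives. Independent memories make sparse tracking compatible with acceleration, and nested acceleration makes the path to be tracked short enough.

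## Appendix A. Useful facts

**Fact 1.** Let $U_w$ be independent and uniform on $[-h/2,h/2]^d$, and let each $\varphi_w$ be $\Lambda$-Lipschitz. The average $\frac1W\sum_w\varphi_w(U_w)$ deviates from its mean by more than $t$ with probability at most $2e^{-\pi Wt^2/(\Lambda h)^2}$.

*Proof.* Each coordinate is the image of a standard Gaussian under an $(h/\sqrt{2\pi})$-Lipschitz map. The average is therefore a $(\Lambda h/\sqrt{2\pi W})$-Lipschitz function of a Gaussian vector. Apply Gaussian concentration. ∎

**Fact 2.** If $X$ is a sum of independent Bernoulli variables with $\mathbb EX\le\mu$, then $\mathbb P(X>2\mu+t)\le e^{-t}$.

*Proof.* Use $\mathbb Ee^X\le e^{(e-1)\mu}$ and Markov's inequality. ∎

**Fact 3.** A coordinate $X$ of a uniform unit vector in $\mathbb R^n$ satisfies $\mathbb P(|X|>t)\le2e^{-nt^2/2}$ and $\mathbb Ee^{nX^2/4}\le\sqrt2$.

*Proof.* The variable $\sqrt nX$ is symmetric, and its even moments are at most those of a standard Gaussian. Expand the exponentials, and use Chernoff's bound for the tail. ∎

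**Fact 4** (Muirhead, 1982, §3.2; Davidson and Szarek, 2001). Let $X$ be $n'\times n$, with $n'\ge n$ and independent $\mathcal N(0,s)$ entries. Put $H=X^\top X$ and fix a unit vector $u$.

- For $\pi=u^\top Hu$, we have $\pi/s\sim\chi^2_{n'}$. Given $\pi$, the vector $Hu-\pi u$ has law $\mathcal N(0,s\pi I)$ on $u^\perp$.
- The Schur complement on $u^\perp$ is independent of both. It has the law of $H$ with dimensions $(n'-1,n-1)$.
- We have $1/(s\,u^\top H^{-1}u)\sim\chi^2_{n'-n+1}$.
- With probability at least $1-2e^{-t^2/2}$, all singular values of $X/\sqrt s$ lie within $\sqrt n+t$ of $\sqrt{n'}$.
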